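\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\Gb}{\bar G}
\newcommand{\Pb}{\bar P}
\newcommand{\db}{\bar d}
\newcommand{\ys}{y^{\star}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Sharp Smoothness Bounds for Barrier Model Predictive Control,\\ and a Variant with the Optimal Error--Smoothness Rate}
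\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for imitating a Model Predictive Controller (MPC) depend on the Hessian of a smoothed expert. For linear MPC with a strongly convex quadratic cost and polytopic constraints, a log-barrier of weight $\eta$ has error $O(\sqrt\eta)$, and its Hessian is known to be $O(1/\eta)$. We bound its derivatives of all orders, at each interior feasible state, through second differences of the optimal cost. The bound gives the exact rate on a ball of such states. The largest Hessian is $\Theta(1/\eta)$ if the optimal cost has a kink inside the ball. It is $\Theta(1/\sqrt\eta)$ if the cost is differentiable near the ball and the MPC solution is not affine on it. Thus the log-barrier can need a Hessian of order $\epsilon^{-2}$ for error $\epsilon$. We then change the linear term of its cost, deterministically and using $O(d_x)$ quadratic programs for $d_x$ states. The resulting controller is strictly feasible, has error $O(\epsilon)$, and has Hessian $O(1/\epsilon+1/\varrho)$ at distance $\varrho>0$ from the boundary of the feasible states. No linear independence of the constraints is assumed, and neither term can be improved in general.
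\end{abstract}

\section{Introduction}

A policy trained on expert trajectories can drift away from them once it controls the system. Taylor series imitation learning \cite{tasil} bounds this drift when the expert is incrementally stable and has a Lipschitz Jacobian. The law of a constrained linear MPC is only piecewise affine \cite{bemporad}, so it must first be smoothed. How small can the Hessian of the smoothed law be, for a given error and without violating the constraints?

Pfrommer, Padmanabhan, Ahn, Umenberger, Marcucci, Mhammedi and Jadbabaie \cite{source} smooth the law with the recentered log-barrier of \cite{wills}. For barrier weight $\eta$, they bound the error by $O(\sqrt\eta)$ and, in their main theorem, the Hessian by $O(\eta^{-2})$. The best bound we know of is in their sequel \cite[Theorem 4.8]{sequel}:
\begin{equation}\label{eq:prior}
O\Big(\frac{1}{\sqrt{\eta+\delta^2}-\delta}\Big)=O\Big(\frac1{\sqrt\eta}+\frac\delta\eta\Big),
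\end{equation}
where $\delta$ is the distance from the unconstrained optimum to the constraint polytope. They also show that the error along one direction is at most of the reciprocal order. Measured against the full error $\epsilon\asymp\sqrt\eta$, however, the two Hessian bounds are $\epsilon^{-4}$ and $\epsilon^{-2}$, while the known lower bound for arbitrary smoothers is $\epsilon^{-1}$. Randomized smoothing \cite{duchi} attains $\epsilon^{-1}$, but it needs sampling, and near the boundary it queries infeasible states.

We close this gap, assuming only a positive definite cost and a strictly feasible origin. Let $\Sigma$ be the set of interior feasible states where the optimal MPC cost is not differentiable. Let $\varrho$ be the distance from the state to the boundary of the feasible states.
\begin{enumerate}
\item For the controller of \cite{source}, we improve \eqref{eq:prior} at each interior state $x$ to
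\[
O\Big(\frac1\varrho+\frac1{\sqrt\eta}+\min\Big\{\frac\delta\eta,\ \frac1{\dist(x,\Sigma)}\Big\}\Big)\qquad(\eta\le1),
\]
with explicit constants, and we bound all higher derivatives (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
\item We show that both exponents are exact (Theorem~\ref{thm:exact}). The rate $1/\eta$ occurs around every point of $\Sigma$, and the rate $1/\sqrt\eta$ around the kinks of the MPC solution that lie away from $\Sigma$. In particular, no analysis of this controller can give $\epsilon^{-1}$ for all systems (Example~\ref{ex:bad}).
\item We introduce \emph{anchored barrier MPC}, which is deterministic and strictly feasible, with error $O(\epsilon)$ and Hessian $O(1/\epsilon+1/\varrho)$ whether or not $\Sigma$ is empty (Theorem~\ref{thm:anchor}). The constant in the first term is polynomial in the problem size and in a Lipschitz constant of the exact solution. Both terms are needed by every feasible policy on suitable instances (Lemmas~\ref{lem:kink} and~\ref{lem:boundary}).
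\end{enumerate}

The proofs in \cite{source,sequel} bound the constraint residuals from below. We instead bound their \emph{relative rate of change}, by comparing with feasible inputs at two neighboring states (Theorem~\ref{thm:twopoint}). This is related to the comparison of symmetric chords with Dikin ellipsoids in \cite{nn}. We also use the formula of \cite[Lemma 4.5]{source} that writes the Jacobian as an average of explicit MPC gains. That formula has a classical counterpart in weighted least squares \cite{bental}, whose weights are known to form a determinantal point process \cite{dm}. Our anchor is a Whitney-type blend \cite{whitney} over diagonally shifted grids, a standard device in computational geometry \cite{chan}. It need not preserve approximate stationary points, so the lower bound of \cite{kornowski} for deterministic smoothing does not apply to it.

\section{Problem Setup and Background}

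We write $\|\cdot\|$ for the Euclidean and operator norms. Products and quotients of vectors are entrywise. For a map $f$, let $\|\partial^kf(x)\|:=\sup_{\|h\|=1}\|\partial^kf(x)[h,\dots,h]\|$. By Banach's theorem on symmetric multilinear maps, this is the usual tensor norm. For $\sigma\subseteq[m]$, $M_\sigma$ is the principal submatrix of $M$, and $M_\sigma^{-1}$ is its inverse padded with zeros. We set $\det M_\emptyset=1$.

For dynamics $x_{t+1}=Ax_t+Bu_t$ with quadratic costs and polytopic constraints, eliminating the future states gives a program in the input sequence $u$:
\begin{equation}\label{eq:qp}
u^\star(x):=\arg\min_u\ \tfrac12u^\top Hu-x^\top Fu\quad\text{subject to}\quad \phi:=w+Px-Gu\ge0 .
\end{equation}
Here $x\in\R^{d_x}$ is the current state, there are $m\geq1$ constraints, and the policy is the first block of $u^\star$. Throughout, $H\succ0$ and $w>0$, as the barrier of \cite{source} also requires.

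Let $\X$ be the polyhedron of states for which \eqref{eq:qp} is feasible. Since $w>0$, its interior $\Xo$ consists of the states that admit an input with $\phi>0$. Put $\varrho(x):=\dist(x,\R^{d_x}\setminus\X)\in[0,\infty]$. The papers \cite{source,sequel} assume that the input polytope contains a ball of radius $r$. When $G$ has unit rows, this implies $\varrho(x)\ge r/\|P\|$.

\subsection{The Explicit Solution and Its Cost}

Let $K_0:=H^{-1}F^\top$ be the unconstrained gain. We use the coordinates
\[
y:=H^{1/2}(u-K_0x),\qquad \Gb:=GH^{-1/2},\qquad \Pb:=P-GK_0 .
\]
Then $\phi=w+\Pb x-\Gb y$, and the solution $\ys(x)$ is the feasible point of least norm. Errors and derivatives of order at least two pass from $y$ to $u$ through the fixed matrix $H^{-1/2}$. Upper bounds on them therefore also hold for the policy. Define
\[
\delta(x):=\|\ys(x)\|,\qquad W(x):=\tfrac12\delta(x)^2,\qquad \Sigma:=\{x\in\Xo: W\text{ is not differentiable at }x\}.
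\]
The function $W$ differs from the optimal MPC cost by a quadratic form. The set $\Sigma$ is empty when $P=0$, since $W$ is then half the squared distance from a linear function of $x$ to a fixed polyhedron. It is also empty when the active constraints are always linearly independent \cite[Corollary 3]{baotic}.

Let $M:=\Gb\Gb^\top$, $\mathcal S:=\{\sigma:\det M_\sigma>0\}$, and
\[
N_\sigma:=\Gb^\top M_\sigma^{-1},\qquad L:=\max_{\sigma\in\mathcal S}\|N_\sigma\Pb\| .
\]
In the notation of \cite{source}, $N_\sigma\Pb=H^{1/2}(K_\sigma-K_0)$. Note that $N_\sigma\Gb$ is an orthogonal projection.

\begin{fact}[\cite{bemporad}]
On $\X$, the function $W$ is convex, and $\ys$ is continuous and piecewise affine with finitely many polyhedral pieces. Each full-dimensional piece has slope $N_\sigma\Pb$ for some $\sigma\in\mathcal S$.
\end{fact}

We fix a Lipschitz constant $\Lambda>0$ of $\ys$ on $\X$. Any positive $\Lambda\ge L$ is valid, but the best constant can be smaller.

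\section{Motivating Smoothness: Imitation Learning and Its Limits}

Suppose a learner given $n$ trajectories matches the expert's values to accuracy $c_0/n$, and its Jacobians to accuracy $c_1/n$. Suppose also that both policies have $L_1$-Lipschitz Jacobians and that the expert has local incremental gain $\gamma$. The guarantee of \cite{tasil}, as stated in \cite[Fact 3.6]{sequel}, requires $n\ge16\gamma^2c_0L_1$, along with conditions that do not involve $L_1$. So we want $L_1$ to be small. There are two obstructions. The first is known; see \cite[Lemma 3.10]{sequel}.

\begin{lemma}\label{lem:kink}
Let $x\in\Xo$ and $\|h\|=1$. Suppose the one-sided derivatives of $s\mapsto\ys(x+sh)$ at $0$ differ by a vector of norm $J>0$. For all small $e>0$, any $C^2$ map $f$ with $\|f-\ys\|\le e$ on the segment $\{x+sh:|s|\le8e/J\}$ has $\|\partial^2f\|\ge J^2/(16e)$ somewhere on it.
\end{lemma}
\begin{proof}
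With step $t=8e/J$, the central second difference of $\ys$ has norm $Jt$. That of $f$ has norm at least $Jt-4e=4e$ and at most $t^2\max\|\partial^2f\|$.
\end{proof}

The second obstruction comes from feasibility alone.

\begin{lemma}\label{lem:boundary}
Take $x\in\R^3$, $u\in\R$, and the four linear constraints
\[
|x_1+x_2|-(1+x_3)\le u\le(1+x_3)-|x_1-x_2| .
\]
Every feasible $C^2$ map $u$ on $\Xo$ has $\|\partial^2u(x)\|\ge1/(6\varrho(x))$ at states with arbitrarily small $\varrho(x)$.
\end{lemma}
\begin{proof}
Here $\X=\{\max(|x_1|,|x_2|)\le1+x_3\}$. Consider the square $|x_1|,|x_2|\le t$ at height $1+x_3=3t/2$. Feasibility forces $u\ge t/2$ at the corners $\pm(t,t)$ and $u\le-t/2$ at the corners $\pm(t,-t)$. Hence $\partial_1\partial_2u\ge2t/(4t^2)$ somewhere in the square. On the square, $t\le2\sqrt2\,\varrho\le3t$. Let $t\to0$.
\end{proof}

\section{Sharp Smoothness of Barrier MPC}

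\begin{problem}[Barrier MPC \cite{source}]\label{prob:barrier}
Fix $\eta>0$ and put $\db:=-\Gb^\top(1/w)$. For each $b$ such that $\Gb y<b$ is solvable, let
\[
Y(b):=\arg\min_y\ \tfrac12\|y\|^2+\eta\,\db^\top y-\eta\sum_{i=1}^m\log(b-\Gb y)_i .
\]
The barrier solution at $x\in\Xo$ is $y_\eta(x):=Y(w+\Pb x)$, that is, $u_\eta(x)=K_0x+H^{-1/2}y_\eta(x)$.
\end{problem}

With $y=Y(b)$, $s:=b-\Gb y>0$ and $\lambda:=\eta/s$, the optimality condition is
\begin{equation}\label{eq:kkt}
y+\eta\db+\Gb^\top\lambda=0 .
\end{equation}
It gives $y_\eta(0)=0$, and it shows that $Y$ is real analytic by the implicit function theorem. Set
\[
\nu:=m+\tfrac12\eta\|\db\|^2,\qquad \epsilon:=\sqrt{2\nu\eta}.
\]
As $\eta\to0$, we have $\nu\to m$ and $\epsilon\asymp\sqrt\eta$. We first give the error bound of \cite{source} with an explicit constant.

\begin{theorem}\label{thm:error}
If $\Gb y'\le b$, then $\|Y(b)\|^2\le\|y'\|^2+\epsilon^2$. Consequently, on $\Xo$,
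\[
\|y_\eta-\ys\|^2\le\|y_\eta\|^2-2W\le\epsilon^2 .
\]
\end{theorem}
\begin{proof}
For any $b',y'$, let $s':=b'-\Gb y'$. By \eqref{eq:kkt} and $\lambda^\top s=m\eta$,
\[
y^\top(y'-y)=-\eta\db^\top(y'-y)+\lambda^\top s'-m\eta-\lambda^\top(b'-b).
\]
Adding $\frac12\|y'-y\|^2$ and completing the square gives
\begin{equation}\label{eq:identity}
\tfrac12\|y'\|^2-\tfrac12\|y\|^2=\tfrac12\|y'-y-\eta\db\|^2+\lambda^\top s'-\tfrac12\epsilon^2-\lambda^\top(b'-b).
\end{equation}
Taking $b'=b$ and $s'\ge0$ proves the first claim. Since $\ys$ is the projection of $0$ onto a convex set containing $y_\eta$, we also have $\|y_\eta-\ys\|^2\le\|y_\eta\|^2-\|\ys\|^2$.
\end{proof}

Next we differentiate $Y$ along a line $b+t\beta$, with dots denoting derivatives at $t=0$. Put
\[
D:=\eta\Diag(s)^{-2},\qquad\Gamma:=D^{1/2}\Gb,\qquad N(D):=(I+\Gamma^\top\Gamma)^{-1}\Gb^\top D,\qquad\rho(\beta):=\dot s/s .
\]
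The vector $\rho(\beta)$ is linear in $\beta$. It is the relative rate of change of the residuals.

\begin{lemma}\label{lem:derivs}
We have $\dot y=N(D)\beta$, and $N(D)$ is a convex combination of the $N_\sigma$, $\sigma\in\mathcal S$. Moreover,
\[
\|\ddot y\|\le\min\Big\{\sqrt\eta\,\|\rho(\beta)\|^2,\ \ \sqrt2\,\|\rho(\beta)\|\max_{\sigma\in\mathcal S}\|N_\sigma\beta\|\Big\}.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(\beta)$. Differentiate \eqref{eq:kkt} twice, using $\dot s=\beta-\Gb\dot y$ and $\ddot s=-\Gb\ddot y$:
\[
(I+\Gamma^\top\Gamma)\dot y=\Gb^\top D\beta,\qquad(I+\Gamma^\top\Gamma)\ddot y=-2\sqrt\eta\,\Gamma^\top\rho^2 .
\]
The first bound follows from $\|(I+\Gamma^\top\Gamma)^{-1}\Gamma^\top\|\le\frac12$ and $\|\rho^2\|\le\|\rho\|^2$.

By Lemma~\ref{lem:dpp}, $N(D)=\E N_\sigma$, where $\sigma$ has probability proportional to $\det M_\sigma\prod_{i\in\sigma}D_{ii}$. The derivative of $\log D_{ii}$ is $-2\rho_i$. With $\rho_\sigma:=\sum_{i\in\sigma}\rho_i$, we obtain
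\[
\ddot y=-2\,\E\big[(\rho_\sigma-\E\rho_\sigma)N_\sigma\beta\big].
\]
The same lemma gives $\operatorname{Var}\rho_\sigma\le\frac12\|\rho\|^2$. Cauchy--Schwarz now gives the second bound.
\end{proof}

It remains to bound $\rho$. We use the following length scale, which is defined by the exact problem.

\begin{definition}
For $x\in\Xo$, the \emph{flatness radius} $\tau(x)>0$ is the supremum of those $t<\varrho(x)$ for which
\[
W(x+h)+W(x-h)-2W(x)\le\epsilon^2\quad\text{whenever }\|h\|\le t .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For every $\eta>0$ and $x\in\Xo$,
\[
\|\partial^2y_\eta(x)\|\le\min\Big\{\frac{2\sqrt2\,\nu L}{\tau(x)},\ \frac{4\nu^2\sqrt\eta}{\tau(x)^2}\Big\}.
\]
Moreover, for every $k\ge2$,
\[
\|\partial^ky_\eta(x)\|\le\tfrac43\,L\,(k-1)!\,\Big(\frac{12\nu}{\tau(x)}\Big)^{k-1}.
\]
\end{theorem}
\begin{proof}
Fix a unit vector $h$ and $0<t<\tau(x)$, and let $b=w+\Pb x$. The points $y_\pm:=\ys(x\pm th)$ satisfy $\Gb y_\pm\le b\pm t\Pb h$, and
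\[
\tfrac12\|y_+\|^2+\tfrac12\|y_-\|^2\le2W(x)+\epsilon^2\le\|Y(b)\|^2+\epsilon^2 .
\]
Theorem~\ref{thm:twopoint} gives $\|\rho(t\Pb h)\|\le2\nu$. Letting $t\uparrow\tau(x)$ yields $\|\rho(\Pb h)\|\le2\nu/\tau(x)$. Since $\|N_\sigma\Pb h\|\le L$, the claims follow from Lemmas~\ref{lem:derivs} and~\ref{lem:complex}.
\end{proof}

\begin{corollary}\label{cor:main}
For every $x\in\Xo$,
\[
\frac1{\tau(x)}\le\frac1{\varrho(x)}+\frac\Lambda\epsilon+\min\Big\{\frac{2\Lambda\delta(x)}{\epsilon^2},\ \frac1{\dist(x,\Sigma)}\Big\}.
\]
If $\varrho(x)$ and $\dist(x,\Sigma)$ are both at least $\epsilon/\Lambda$, then $\|\partial^2y_\eta(x)\|\le2\nu\Lambda^2/\sqrt\eta$.
\end{corollary}
\begin{proof}
Let $\|h\|\le t<\varrho(x)$. Since $\delta$ is $\Lambda$-Lipschitz, the second difference of $W$ is at most $2\delta\Lambda t+\Lambda^2t^2$. This is at most $\epsilon^2$ for $t\le t_1:=(\sqrt{\delta^2+\epsilon^2}-\delta)/\Lambda$, and $1/t_1\le\Lambda/\epsilon+2\Lambda\delta/\epsilon^2$.

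If $t<\dist(x,\Sigma)$, then $W$ is $C^1$ and piecewise quadratic along $[x-h,x+h]$. On each piece its second derivative in arc length is at most $\Lambda^2$. The second difference is then at most $\Lambda^2t^2$. With $t_2:=\min\{\epsilon/\Lambda,\dist(x,\Sigma)\}$, we conclude that $\tau\ge\min\{\varrho,\max\{t_1,t_2\}\}$. This proves the first claim. For the second, insert $\tau\ge\epsilon/\Lambda$ into the bound $4\nu^2\sqrt\eta/\tau^2$.
\end{proof}

The first entry of the minimum recovers the order of \eqref{eq:prior}. The second removes the term $\delta/\eta$ outside a neighborhood of $\Sigma$ of width $\epsilon/\Lambda$. The last bound of the corollary involves no inverse of a constraint submatrix and no outer radius of the polytope. We now show that the exponents are exact.

\begin{theorem}\label{thm:exact}
Fix an instance of \eqref{eq:qp}, an integer $k\ge2$, and a closed ball $\mathcal O\subset\Xo$. As $\eta\to0$:
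\begin{enumerate}
\item[(a)] if the interior of $\mathcal O$ meets $\Sigma$, then $\max_{\mathcal O}\|\partial^ky_\eta\|=\Theta(\eta^{1-k})$;
\item[(b)] if $\dist(\mathcal O,\Sigma)>0$ and $\ys$ is not affine on $\mathcal O$, then $\max_{\mathcal O}\|\partial^ky_\eta\|=\Theta(\eta^{(1-k)/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. We prove the lower bounds for $k=2$ first. In case (b), $\ys$ has a kink along some segment inside $\mathcal O$, and Lemma~\ref{lem:kink} applies with $e=\epsilon$.

In case (a), take $x\in\Sigma$ inside $\mathcal O$. By convexity, there are a unit vector $h$ and $J>0$ such that $W(x+th)+W(x-th)-2W(x)\ge Jt$ for all small $t>0$. Let $g(s):=\frac12\|y_\eta(x+sh)\|^2$. By Theorem~\ref{thm:error}, the second difference of $g$ with step $t$ is at least $Jt-\epsilon^2$. Choosing $t=2\epsilon^2/J$ gives a point $|s|\le t$ with $g''(s)\ge J^2/(4\epsilon^2)$. At that point, Lemma~\ref{lem:derivs} gives
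\[
g''=\|\dot y_\eta\|^2+y_\eta^\top\ddot y_\eta\le L^2+(\delta(x)+\Lambda t+\epsilon)\|\ddot y_\eta\| .
\]
Hence $\|\ddot y_\eta\|=\Omega(1/\eta)$.

In both cases the large second derivative occurs along a fixed segment in $\mathcal O$. For $k>2$, use the Landau--Kolmogorov inequality for the sup norm on that segment:
\[
\|f'\|_\infty\le C\big(\|f\|_\infty^{(k-2)/(k-1)}\|f^{(k-1)}\|_\infty^{1/(k-1)}+\|f\|_\infty\big),
\]
where $C$ depends only on $k$ and the length. Apply it to the coordinates $f$ of $\dot y_\eta$, which are bounded by $L$. It shows that the $k$th derivative is at least a constant times the $(k-1)$th power of the second.
\end{proof}

Case (a) arises when an input bound hands over to a state bound.

\begin{example}\label{ex:bad}
Take horizon one, dynamics $x^+=(x_1+u,\ x_2/2)$, cost
\[
(x^+)^\top\begin{pmatrix}1/4&-1\\-1&5\end{pmatrix}x^++\tfrac14u^2,
\]
and constraints $|u|\le1$, $|x_1^+|\le1$, $|x_2^+|\le2$. Then $H=1$ and $K_0x=x_2-x_1/2$. For feasible $x$ with $|x_1|\le\frac12$ and $K_0x\ge1$,
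\[
u^\star=\min\{1,1-x_1\},\qquad W=\tfrac12\big(K_0x-1+\max\{0,x_1\}\big)^2 .
\]
So $(0,\frac32)\in\Sigma$, and the Hessian near this state reaches order $1/\eta$. At $x=(-\frac12,\frac34)$, equation \eqref{eq:kkt} reads $1-u_\eta=\eta/(1-u_\eta)+O(\eta)$. The error there is therefore asymptotic to $\sqrt\eta$. On a ball in $\Xo$ around both states, barrier MPC has error $\Theta(\epsilon)$ and Hessian $\Theta(\epsilon^{-2})$.
\end{example}

\section{Our Approach to Optimal Smoothing: Anchored Barrier MPC}

The term $\delta/\eta$ appears because the quadratic cost is centered far outside the polytope. We move its center to an \emph{anchor} $z(x)$ that is smooth and lies within $\epsilon/2$ of $\ys(x)$. The anchor may be infeasible. The barrier then restores strict feasibility, and the residual rates $\rho$ stay of order $1/\epsilon+1/\varrho$.

Let $\ell:=\epsilon/(2\Lambda\sqrt{d_x})$. For $j=0,\dots,2d_x-1$, partition the state space into cubes of side $\ell$ with vertices in $\ell\big(\mathbb Z^{d_x}+\frac j{2d_x}\mathbf 1\big)$. To each cube attach the Euclidean projection $v$ of its center onto $\X$, and the affine map
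\[
x\mapsto\ys(v)+Z(x-v).
\]
The matrix $Z$ is fixed for each cube, has $\|Z\|\le\Lambda$, and is zero if $\ys$ vanishes near $v$. One may always take $Z=0$. One may also take the slope of a full-dimensional piece containing $v$. Let $f_j(x)$ be the value at $x$ of the map attached to the cube of grid $j$ that contains $x$, with ties broken arbitrarily.

Put $\varsigma(t):=10t^3-15t^4+6t^5$ and $\chi(t):=\varsigma(\min\{1,4d_x\dist(t,\mathbb Z)\})$. Define
\[
\omega_j(x):=\prod_{i=1}^{d_x}\chi\Big(\frac{x_i}\ell-\frac j{2d_x}\Big),\qquad\bar\omega:=\sum_j\omega_j,\qquad z(x):=\sum_j\frac{\omega_j(x)}{\bar\omega(x)}f_j(x).
\]

\begin{problem}[Anchored barrier MPC]
For $x\in\Xo$, let
\[
\hat y(x):=\arg\min_y\ \tfrac12\|y-z(x)\|^2+\eta\,\db^\top y-\eta\sum_{i=1}^m\log(w+\Pb x-\Gb y)_i .
\]
The input sequence is $\hat u(x):=K_0x+H^{-1/2}\hat y(x)$.
\end{problem}

Only the linear term of the cost differs from Problem~\ref{prob:barrier}. With $Z=0$, computing $z(x)$ takes $4d_x$ convex quadratic programs: one projection and one MPC solve per grid. No grid is stored.

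\begin{lemma}\label{lem:anchor}
The map $z$ is well defined and $C^2$. On $\X$,
\[
\|z-\ys\|\le\epsilon/2,\qquad\|\partial z\|\le17d_x\Lambda,\qquad\|\partial^2z\|\le960\,d_x^3\Lambda^2/\epsilon .
\]
\end{lemma}
\begin{proof}
The function $\chi$ is $C^2$, with $0\le\chi\le1$, $|\chi'|\le8d_x$ and $|\chi''|\le96d_x^2$. It vanishes together with its first two derivatives at the integers. Hence each $\omega_jf_j$ is $C^2$ across the walls of its grid.

Fix $x$. Let $I_j$ be the set of $i$ for which $x_i/\ell-j/(2d_x)$ is at distance less than $1/(4d_x)$ from $\mathbb Z$. The sets $I_j$ are pairwise disjoint, so at least $d_x$ of them are empty. Thus $\bar\omega\ge d_x$. Only the factors indexed by $I_j$ contribute to the first two derivatives of $\omega_j$. Along a unit vector $h$, we therefore have
\[
\sum_j|\dot\omega_j|\le\frac{8d_x\|h\|_1}\ell\le\frac{8d_x^{3/2}}\ell,\qquad
\sum_j|\ddot\omega_j|\le\frac{96d_x^2\|h\|_1^2}{\ell^2}\le\frac{96d_x^3}{\ell^2}.
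\]
Let $\varphi_j:=\omega_j/\bar\omega$. Differentiating $\varphi_j\bar\omega=\omega_j$ gives
\[
\sum_j|\dot\varphi_j|\le\frac{16\sqrt{d_x}}\ell,\qquad\sum_j|\ddot\varphi_j|\le\frac{192d_x^2+256d_x}{\ell^2}\le\frac{448d_x^2}{\ell^2}.
\]

Now let $x\in\X$. Projection is nonexpansive, so the point $v$ of each cube containing $x$ satisfies $\|v-x\|\le\ell\sqrt{d_x}/2$. Hence $e_j:=f_j(x)-\ys(x)$ has norm at most $\Lambda\ell\sqrt{d_x}=\epsilon/2$. Since $\sum_j\varphi_j=1$,
\[
z-\ys=\sum_j\varphi_je_j,\qquad\dot z=\sum_j(\dot\varphi_je_j+\varphi_jZ_jh),\qquad\ddot z=\sum_j(\ddot\varphi_je_j+2\dot\varphi_jZ_jh),
\]
where $Z_j$ is the slope of $f_j$. Their norms are at most $\epsilon/2$, $(16d_x+1)\Lambda$ and $480d_x^{5/2}\Lambda/\ell$, respectively.
\end{proof}

\begin{theorem}\label{thm:anchor}
For every instance of \eqref{eq:qp} and every $\eta>0$, the map $\hat y$ is $C^2$ and strictly feasible on $\Xo$. For all $x\in\Xo$,
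\[
\|\hat y(x)-\ys(x)\|\le2\epsilon,\qquad\|\partial\hat y(x)\|\le L+17d_x\Lambda,
\]
and, with an absolute constant $c$,
\[
\|\partial^2\hat y(x)\|\le c\,\big(d_x^3+\nu^{3/2}d_x^2\big)\frac{\Lambda^2}\epsilon+c\,\frac{\nu(L+d_x\Lambda)}{\varrho(x)} .
\]
The last term can be dropped if $\varrho(x)\ge\epsilon/(36d_x\Lambda)$. If $\ys$ vanishes at all feasible states within distance $\epsilon/\Lambda$ of $x$, then $\hat y(x)=y_\eta(x)$.
\end{theorem}
\begin{proof}
Translating the variable gives
\[
\hat y(x)=z(x)+Y(b(x)),\qquad b(x):=w+\Pb x-\Gb z(x).
\]
So $\hat y$ is $C^2$ and strictly feasible. The point $\ys-z$ is feasible for $b(x)$ and has norm at most $\epsilon/2$. Theorem~\ref{thm:error} gives $\|Y(b(x))\|\le\sqrt5\,\epsilon/2$, and the error bound follows. Under the hypothesis of the last claim, every $f_j(x)$ is zero, so $z(x)=0$.

Fix a unit vector $h$, and let $\beta:=\Pb h-\Gb\dot z$. Since $I-N(D)\Gb=(I+\Gamma^\top\Gamma)^{-1}$, the chain rule gives
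\begin{align*}
\partial\hat y[h]&=N(D)\Pb h+(I+\Gamma^\top\Gamma)^{-1}\dot z,\\
\partial^2\hat y[h,h]&=\partial^2Y[\beta,\beta]+(I+\Gamma^\top\Gamma)^{-1}\ddot z .
\end{align*}
The inverse has norm at most one. Lemmas~\ref{lem:derivs} and~\ref{lem:anchor} therefore bound the Jacobian and the term containing $\ddot z$.

To bound $\partial^2Y[\beta,\beta]$, set $t_0:=\epsilon/(36d_x\Lambda)$ and $t:=\min\{t_0,\varrho(x)\}$. As $\X$ is closed, $x\pm th\in\X$. The points
\[
y_\pm:=\ys(x\pm th)-z(x)\mp t\dot z
\]
satisfy $\Gb y_\pm\le b(x)\pm t\beta$ and $\|y_\pm\|\le\epsilon/2+18d_x\Lambda t\le\epsilon$. Theorem~\ref{thm:twopoint} thus gives $\|\rho(\beta)\|\le2\nu/t$. If $\varrho(x)\ge t_0$, the first bound in Lemma~\ref{lem:derivs} yields
\[
\|\partial^2Y[\beta,\beta]\|\le\frac{4\nu^2\sqrt\eta}{t_0^2}=2\sqrt2\cdot36^2\,\frac{\nu^{3/2}d_x^2\Lambda^2}\epsilon .
\]
Otherwise $t=\varrho(x)$. Since $N_\sigma\Gb$ is an orthogonal projection, $\|N_\sigma\beta\|\le L+17d_x\Lambda$. The second bound in Lemma~\ref{lem:derivs} then gives $2\sqrt2\,\nu(L+17d_x\Lambda)/\varrho(x)$.
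\end{proof}

By Lemma~\ref{lem:kink}, the order $1/\epsilon$ is optimal for every instance whose solution is not affine. By Lemma~\ref{lem:boundary}, the order $1/\varrho$ is unavoidable for some instances. We do not claim that the powers of $d_x$ and $\nu$ are optimal.

Anchoring also preserves stability, with constants that do not degrade as $\eta\to0$. A related passage from stability to local incremental stability appears in \cite[Lemma 4.10]{sequel}. Let $\hat\pi$ be the first block of $\hat u$, and let $A_0$ be the closed-loop matrix for the first block of $K_0$.

\begin{proposition}\label{prop:stable}
Suppose $A_0$ has spectral radius below one. Let $\Omega$ be a compact set of states from which the exact MPC closed loop stays in $\Xo$ and converges to $0$. There are $\eta_0,\kappa,\gamma,\varrho_0>0$ such that, for all $\eta\le\eta_0$ and $x_0\in\Omega$, the trajectory $\bar x_t$ under $\hat\pi$ converges to $0$. Moreover, every trajectory $x_t$ from $x_0$ under $\hat\pi$ with input perturbations $\|\Delta_t\|\le\kappa$ satisfies
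\[
\varrho(x_t)\ge\varrho_0,\qquad\|x_t-\bar x_t\|\le\gamma\max_{s<t}\|\Delta_s\| .
\]
\end{proposition}
\begin{proof}
Choose a norm in which $A_0$ is a contraction. Let $\mathcal N$ be a closed ball of this norm around $0$ such that $w+\Pb x>0$ on $2\mathcal N$. Then $\ys=0$ on $2\mathcal N$, so $\hat y=y_\eta$ on $\mathcal N$ for small $\eta$. There $\|y_\eta\|\le\epsilon$, so the residuals are bounded below and $\partial y_\eta=N(D)\Pb=O(\eta)$. Hence the closed loop under $\hat\pi$ fixes $0$ and contracts $\mathcal N$, uniformly for small $\eta$.

The exact closed loop leaves the interior of $\frac12\mathcal N$ invariant. By continuity and compactness, all exact trajectories from $\Omega$ lie in it at a common time $T_0$. Until then they range over a compact subset of $\Xo$. By Theorem~\ref{thm:anchor}, $\hat\pi$ converges uniformly to the exact policy and is Lipschitz uniformly in $\eta$. For small $\eta$ and $\kappa$, both $x_t$ and $\bar x_t$ therefore stay near the exact trajectory until time $T_0$ and are then in $\mathcal N$. Up to that time they differ by at most a constant times $\max_{s<t}\|\Delta_s\|$. Afterwards the contraction keeps them in $\mathcal N$, and a geometric series bounds their difference.
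\end{proof}

In this setting the expert has $L_1=O(1/\epsilon)$ around its trajectories, with $\gamma$ independent of $\epsilon$. If the learner is equally smooth and its constants $c_0,c_1$ are held fixed, the requirement $n\ge16\gamma^2c_0L_1$ is met with $O(1/\epsilon)$ demonstrations. The bounds of \cite{source} and \cite{sequel} give $O(\epsilon^{-4})$ and $O(\epsilon^{-2})$ for the same requirement. We do not study how $c_0$ and $c_1$ depend on the policy class.

\begin{thebibliography}{99}
\bibitem{tasil} D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. \emph{NeurIPS}, 2022.
\bibitem{bemporad} A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica} 38, 2002.
\bibitem{source} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, A. Jadbabaie. On the sample complexity of imitation learning for smoothed model predictive control. arXiv:2306.01914.
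\bibitem{wills} A. Wills, W. Heath. Barrier function based model predictive control. \emph{Automatica} 40, 2004.
\bibitem{sequel} D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859.
\bibitem{duchi} J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{nn} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{bental} A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 1990.
\bibitem{dm} M. Derezi\'nski, M. Mahoney. Determinantal point processes in randomized numerical linear algebra. arXiv:2005.03185.
\bibitem{whitney} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 1934.
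\bibitem{chan} T. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.} 20, 1998.
\bibitem{kornowski} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.
\bibitem{baotic} M. Baoti\'c. Gradient of the value function in parametric convex optimization problems. arXiv:1607.00366.
\bibitem{kt} A. Kulesza, B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5, 2012.
\bibitem{ls} Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.
\end{thebibliography}

\appendix
\section{Technical Results}

\subsection{Matrix Lemmas}

For a positive diagonal matrix $D$, let $\Gamma=D^{1/2}\Gb$ and $\Pi:=\Gamma\Gamma^\top(I+\Gamma\Gamma^\top)^{-1}$, so that $0\preceq\Pi\preceq I$. Draw $\sigma\subseteq[m]$ with probability
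\[
p_D(\sigma):=\frac{\det M_\sigma\prod_{i\in\sigma}D_{ii}}{\det(I+DM)} .
\]

\begin{fact}[{\cite[Theorem 2.2]{kt}}]\label{fact:dpp}
For every $\alpha\subseteq[m]$, we have $\Pr(\alpha\subseteq\sigma)=\det\Pi_\alpha$.
\end{fact}

The first part of the next lemma is the averaging formula of \cite{source}. The second is a standard estimate for the entrywise square of $\Pi$; compare \cite[Lemma 47]{ls}. We prove both for completeness.

\begin{lemma}\label{lem:dpp}
We have $N(D)=\E N_\sigma$, and $\operatorname{Var}\big(\sum_{i\in\sigma}a_i\big)\le\frac12\|a\|^2$ for all $a\in\R^m$.
\end{lemma}
\begin{proof}
Fix vectors $\beta,g$ and let $X(t):=(\Gb+t\beta g^\top)\Gb^\top$. Expanding in principal minors gives
\[
\det(I+DX(t))=\sum_\sigma\det X(t)_\sigma\prod_{i\in\sigma}D_{ii}.
\]
For $\sigma\notin\mathcal S$, the corresponding rows of $\Gb$ are dependent, so the term vanishes for all $t$. The logarithmic derivative at $t=0$ therefore reads
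\[
g^\top\Gb^\top(I+DM)^{-1}D\beta=\sum_{\sigma\in\mathcal S}p_D(\sigma)\,g^\top N_\sigma\beta .
\]
Since $\Gb^\top(I+DM)^{-1}D=N(D)$, the first claim follows.

By Fact~\ref{fact:dpp}, the covariance matrix of the indicator vector of $\sigma$ has diagonal entries $\Pi_{ii}(1-\Pi_{ii})$ and off-diagonal entries $-\Pi_{ij}^2$. From $\Pi^2\preceq\Pi$ we get $\sum_{j\ne i}\Pi_{ij}^2\le\Pi_{ii}(1-\Pi_{ii})\le\frac14$. The absolute row sums are thus at most $\frac12$, and so is the operator norm.
\end{proof}

\subsection{A Two-Point Bound from Convex Analysis}

\begin{theorem}\label{thm:twopoint}
Let $b$ be in the domain of $Y$. Suppose that $y_+$ and $y_-$ satisfy
\[
\Gb y_\pm\le b\pm\beta,\qquad\tfrac12\|y_+\|^2+\tfrac12\|y_-\|^2\le\|Y(b)\|^2+\epsilon^2 .
\]
Then $\|\rho(\beta)\|\le2\nu$.
\end{theorem}
\begin{proof}
Let $y=Y(b)$ and $s_\pm:=b\pm\beta-\Gb y_\pm\ge0$. Define the nonnegative numbers
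\[
p:=\tfrac12\sum_\pm\|y_\pm-y-\eta\db\|^2,\qquad q:=\lambda^\top(s_++s_-).
\]
Add the identities \eqref{eq:identity} for $(b+\beta,y_+)$ and $(b-\beta,y_-)$. The terms $\mp\lambda^\top\beta$ cancel, and the hypothesis gives $p+q\le2\epsilon^2=4\nu\eta$.

The equation for $\dot y$ in Lemma~\ref{lem:derivs} says that $\dot y$ minimizes
\[
\mathcal Q(v):=\|v\|^2+\|D^{1/2}(\beta-\Gb v)\|^2,
\]
and $\mathcal Q(\dot y)\ge\eta\|\rho(\beta)\|^2$. Take $v=(y_+-y_-)/2$. Then $\|v\|^2\le p$ and $\beta-\Gb v=(s_+-s_-)/2$. Since $D=\Diag(\lambda)^2/\eta$ and $s_\pm\ge0$,
\[
\|D^{1/2}(\beta-\Gb v)\|^2=\frac1{4\eta}\sum_i\lambda_i^2(s_+-s_-)_i^2\le\frac{q^2}{4\eta}\le\nu q .
\]
As $\nu\ge1$, we conclude that $\eta\|\rho(\beta)\|^2\le\nu(p+q)\le4\nu^2\eta$.
\end{proof}

\subsection{Higher Derivatives}

\begin{lemma}\label{lem:complex}
Let $\rho=\rho(\beta)$ and $L_\beta:=\max_{\sigma\in\mathcal S}\|N_\sigma\beta\|$. For all $k\ge2$,
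\[
\|\partial^kY(b)[\beta,\dots,\beta]\|\le\tfrac43L_\beta\,(k-1)!\,(6\|\rho\|)^{k-1}.
\]
\end{lemma}
\begin{proof}
For small real $\zeta$, write the residuals at $b+\zeta\beta$ as $s\,(1+\xi(\zeta))$. Equation \eqref{eq:kkt} gives $Y(b+\zeta\beta)-Y(b)=\sqrt\eta\,\Gamma^\top\frac\xi{1+\xi}$, and hence
\[
\xi=\zeta\,\frac\beta s-\Gamma\Gamma^\top\frac\xi{1+\xi}.
\]
Differentiating at $0$ shows that $(I+\Gamma\Gamma^\top)\rho=\beta/s$. The equation can therefore be written as
\[
\xi=\zeta\rho+\Pi\,\frac{\xi^2}{1+\xi}.
\]
On the ball $\|\xi\|\le\frac14$ in $\mathbb C^m$, the last term has norm at most $\frac1{12}$. Its Lipschitz constant is at most $\frac79$, because $|1-(1+\xi_i)^{-2}|\le(1-|\xi_i|)^{-2}-1$. So for complex $\zeta$ with $6|\zeta|\|\rho\|<1$, the right side is a contraction of this ball. Its fixed point is a uniform limit of holomorphic iterates, and it extends $\xi(\zeta)$ holomorphically.

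Put $D_i(\zeta):=D_{ii}(1+\xi_i(\zeta))^{-2}$. Its argument $\vartheta_i$ satisfies $|\vartheta_i|\le2\arcsin|\xi_i|\le4|\xi_i|$, so $\|\vartheta\|\le1$. Draw $\sigma$ from $p_{|D(\zeta)|}$ and let $\Theta:=\sum_{i\in\sigma}\vartheta_i$. By Lemma~\ref{lem:dpp},
\[
|\E e^{\mathrm i\Theta}|\ge\E\cos(\Theta-\E\Theta)\ge1-\tfrac12\operatorname{Var}\Theta\ge\tfrac34 .
\]
It follows that
\[
\Psi(\zeta):=\frac{\sum_{\sigma\in\mathcal S}\det M_\sigma\prod_{i\in\sigma}D_i(\zeta)\,N_\sigma\beta}{\sum_{\sigma\in\mathcal S}\det M_\sigma\prod_{i\in\sigma}D_i(\zeta)}=\frac{\E[e^{\mathrm i\Theta}N_\sigma\beta]}{\E e^{\mathrm i\Theta}}
\]
is holomorphic for $6|\zeta|\|\rho\|<1$, with norm at most $\frac43L_\beta$. For small real $\zeta$ it equals $\frac{d}{d\zeta}Y(b+\zeta\beta)$. Cauchy's estimate for $\Psi^{(k-1)}(0)$ proves the claim.
\end{proof}

\end{document}
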